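\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theor}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\Sp}{\mathcal{S}^{p-1}}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}

\title{Comparison of spherical location experiments\\ under high concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spherical model with density proportional to $f(\kappa\xb'\thetab)$, raising the concentration $\kappa$ is expected to make inference on the location $\thetab$ easier. We ask when this is exactly true, that is, when a larger $\kappa$ gives a more informative experiment in Blackwell's sense, for every sample size and in every dimension. Among the angular functions $f$ that provide high concentration, we find all those with this property, without assuming any smoothness. They are parametrized by Bernstein functions: up to additive and multiplicative constants, $f(z)=\E[e^{zT}]$, where $T>0$ and $s\mapsto\E[T^{s+2}]/\E[T^s]$ is a Bernstein function. These functions automatically meet the conditions under which Paindaveine and Verdebout proved local asymptotic normality and optimality of the spherical mean. Their consistency rates lie between the Fisher--von Mises--Langevin rate $\sqrt{n\kappa}$ and the angular Gaussian rate $\sqrt{n\kappa^2}$, and every intermediate power of $\kappa$ occurs. We also show that monotonicity for large $\kappa$ in a single dimension already forces $f$ to be entire and to grow at least exponentially.
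\end{abstract}

\noindent\emph{MSC subject classifications:} Primary 62B15, 62H11; secondary 62F12, 60E07.

\noindent\emph{Keywords:} Bernstein functions, Blackwell order, concentrated distributions, directional statistics, local asymptotic normality.

\section{Introduction}

Observations on the unit sphere $\Sp$ of $\R^p$, $p\geq2$, are commonly modelled through the rotationally symmetric distribution ${\rm Rot}_p(\thetab,\kappa,f)$, whose density at $\xb$ is proportional to $f(\kappa\xb'\thetab)$. Here $\thetab\in\Sp$ is the location, $\kappa>0$ is the concentration, and $f$ is a monotone \emph{angular function}. The choice $f=\exp$ gives the Fisher--von Mises--Langevin (FvML) distributions; see \cite{MJ}.

\cite{PV} studied inference on $\thetab$ when $\kappa=\kappa_n$ diverges with the sample size $n$. They considered functions $f$ that \emph{provide high concentration}, meaning that the distribution collapses onto $\thetab$ as $\kappa\to\infty$, their main examples being $f_b(z)=\exp(z^b)$, with $b>0$ and $z^b:={\rm sgn}(z)|z|^b$. Under integral conditions on $f$, they proved that the model is locally asymptotically normal (LAN), and that the spherical mean is efficient, with consistency rate $\sqrt{n\kappa_n\varphi_f(\kappa_n)}$, where $\varphi_f:=f'/f$. For the spherical mean under $f_b$, the rate is of order $\sqrt{n\kappa_n^b}$, so that any positive power of $\kappa_n$ may appear.

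That work is guided by the idea that more concentrated data tell more about $\thetab$, and its results confirm the idea asymptotically. The idea also has an exact formulation. Following \cite{Bl}, an experiment is at least as informative as another one if the latter can be simulated from the former without knowing the parameter. This leads to the question we study: \emph{for which $f$ does raising $\kappa$ always give a more informative experiment about $\thetab$?}

The Euclidean version of the question has a classical answer. One location experiment dominates another if and only if its error law is a convolution factor of the other error law (\citealp{Bo}; see also \citealp{To}). Shrinking the errors is therefore always beneficial if and only if their law is self-decomposable, and it is not so for uniform errors. For related comparisons, see \cite{St}, \cite{GD} and \cite{Le}. On the sphere, the closest results concern FvML distributions. \cite{HW} represented them as mixtures of spherical Brownian laws, and \cite{Ke77} proved that they are infinitely divisible. They also describe the direction in which a Brownian motion with drift $\thetab$, started at the origin, leaves the ball of radius $\kappa$ \citep{Ke78,PY}; a hyperbolic analogue is in \cite{Gr}. The exit point is sufficient for the stopped path, and the path has left all smaller balls before. Hence FvML experiments do increase with $\kappa$.

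These results leave three points open. (i) The sphere has no dilations, so $\kappa$ is not a scale parameter and the Euclidean criterion does not apply. (ii) The Brownian argument treats one function $f$ and gives no necessary condition. (iii) It is not known which of the consistency rates above are compatible with an exact ordering. We address all three. Our main result identifies the functions providing high concentration for which the experiments increase with $\kappa$ in every dimension. It is in the spirit of the characterization by \cite{Sc} of the functions that are positive definite on all spheres, and the answer is given in terms of Bernstein functions. One consequence is that the rate $\sqrt{n\kappa_n^b}$ is compatible with such an ordering if and only if $1\leq b\leq2$.

Section~\ref{sec:ord} defines the ordering and gives the constraints it imposes in a single dimension. Section~\ref{sec:char} states the characterization. Section~\ref{sec:rates} derives the consistency rates and shows that the ordering implies the conditions of \cite{PV}. Section~\ref{sec:ex} returns to the functions $f_b$, and Section~\ref{sec:wrap} concludes. All proofs are in the appendix.

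\section{Ordered angular functions}\label{sec:ord}

By an angular function, we mean a map $f:\R\to[0,\infty)$ that is non-decreasing on $\R$ and strictly increasing on $[0,\infty)$. It need not be continuous. Let $\sigma$ be the uniform probability measure on $\Sp$ and let $U$ be the first coordinate of a vector with law $\sigma$. With respect to $\sigma$, the distribution ${\rm Rot}_p(\thetab,\kappa,f)$ has density
$$
\xb\mapsto f(\kappa\xb'\thetab)/F_0(\kappa),\qquad\text{where }F_0(\kappa):=\E[f(\kappa U)].
$$
The function $f$ provides high concentration if, for $\Xb\sim{\rm Rot}_p(\thetab,\kappa,f)$, we have $\Xb'\thetab\to1$ in probability as $\kappa\to\infty$. For $0<a<a'<1$,
$$
{\rm P}[a<\Xb'\thetab<a']\geq\frac{f(a\kappa)}{f(\kappa)}\,{\rm P}[a<U<a']
\quad\text{and}\quad
{\rm P}[\Xb'\thetab\leq a]\leq\frac{f(a\kappa)}{f(a'\kappa)\,{\rm P}[U>a']}.
$$
High concentration is thus equivalent to
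\begin{equation}\label{rapid}
f(a\kappa)/f(\kappa)\to0\quad\text{as }\kappa\to\infty,\text{ for every }a\in(0,1).
\end{equation}
In particular, it does not depend on $p$, and it implies that $f$ grows faster than any polynomial.

Write $\mathcal{E}^{(n)}_{p,\kappa,f}$ for the experiment in which a random sample of size $n$ is drawn from ${\rm Rot}_p(\thetab,\kappa,f)$, the only unknown being $\thetab\in\Sp$. For two experiments $\mathcal{E}=\{{\rm P}_\thetab\}$ and $\mathcal{E}'=\{{\rm Q}_\thetab\}$, write $\mathcal{E}\succeq\mathcal{E}'$ if a single Markov kernel maps ${\rm P}_\thetab$ to ${\rm Q}_\thetab$ for all $\thetab$. In that case, every risk function or power function available in $\mathcal{E}'$ is available in $\mathcal{E}$. For the experiments considered here, the randomization criterion \citep{LC,To} gives a converse: if $\mathcal{E}\succeq\mathcal{E}'$ fails, then some Bayes problem with bounded loss has a strictly smaller risk in $\mathcal{E}'$.

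Given $\kappa_0\geq0$, we say that $f$ is \emph{ordered beyond $\kappa_0$ in dimension $p$} if
$$
\mathcal{E}^{(1)}_{p,\kappa,f}\succeq\mathcal{E}^{(1)}_{p,\lambda,f}\quad\text{whenever }\kappa>\lambda>\kappa_0.
$$
Since the kernel can be applied to each observation, this is the same as requiring the comparison for all sample sizes. The property is restrictive even when it is imposed in one dimension and for large concentrations only.

\begin{Theor}\label{Tfixed}
Let $f$ be an angular function providing high concentration. Assume that, for some $p\geq2$ and $\kappa_0\geq0$, it is ordered beyond $\kappa_0$ in dimension $p$. Then (i) $f$ is the restriction to $\R$ of an entire function, and (ii) $\liminf_{\kappa\to\infty}\varphi_f(\kappa)>0$.
\end{Theor}

High concentration involves only the behaviour of $f$ at infinity. An ordered function, by (i), is determined by its values on any interval. For instance, any modification of the FvML function on a bounded set destroys the ordering, in every dimension and beyond every $\kappa_0$. Part (ii) says that $f$ grows at least exponentially, which is much more than \eqref{rapid} requires.

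\section{Characterization}\label{sec:char}

A \emph{Bernstein function} is a function of the form
\begin{equation}\label{Bern}
\Phi(s)=q+\delta s+\int_{(0,1)}(1-x^s)\,\Pi(dx),\qquad s\geq0,
\end{equation}
where $q,\delta\geq0$ and the measure $\Pi$ satisfies $\int(1-x)\Pi(dx)<\infty$. Equivalently, $\Phi$ is continuous and non-negative, with a completely monotone derivative; see \cite{SSV}. We attach an angular function to $\Phi$ as follows.

\begin{Prop}\label{PT}
Let $\Phi$ be a Bernstein function with $\Phi(0)>0$. There is a positive random variable $T_\Phi$, unique in distribution, whose moments are finite and satisfy
$$
\E[T_\Phi^{s+2}]=\Phi(s)\,\E[T_\Phi^{s}],\qquad s\geq0.
$$
The variable $\log T_\Phi$ is infinitely divisible, and $f_\Phi(z):=\E[e^{zT_\Phi}]$ is an entire angular function that provides high concentration.
\end{Prop}

Up to a square root and a size bias, these variables are those of \cite{BY} and \cite{Be}. We include the short construction because we need an estimate that comes with it. We can now state our main result.

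\begin{Theor}\label{Tmain}
Let $f$ be an angular function providing high concentration. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal{E}^{(n)}_{p,\kappa,f}\succeq\mathcal{E}^{(n)}_{p,\lambda,f}$ for all $n\geq1$, $p\geq2$ and $\kappa>\lambda>0$.
\item[(ii)] There is $\kappa_0\geq0$ such that $f$ is ordered beyond $\kappa_0$ in infinitely many dimensions.
\item[(iii)] $f$ is entire, the numbers $c_j:=f^{(j)}(0)$ are all positive, and there is a Bernstein function $\Phi$ such that $c_2\leq\Phi(0)c_0$ and $c_{j+2}=\Phi(j)c_j$ for all $j\geq1$.
\item[(iv)] $f=A+Bf_\Phi$ for some $A\geq0$, $B>0$ and some Bernstein function $\Phi$ with $\Phi(0)>0$.
\end{itemize}
\end{Theor}

We denote by $\mathcal{O}$ the class of these functions. The proof shows that a function $\Phi$ satisfying (iii) may be used in (iv). The constant $A$ adds a uniform component to the distribution.

The choice $\Phi\equiv1$ gives $T_\Phi=1$ and the FvML function. The choice $\Phi(s)=q+s$ gives $T_\Phi^2\sim\chi^2_q$, so that $f_\Phi(z)$ is proportional to $\int_0^\infty t^{q-1}e^{zt-t^2/2}dt$. For $q=p$, the resulting distribution is the angular Gaussian one, that is, the law of $\Yb/\|\Yb\|$ with $\Yb\sim\mathcal{N}(\kappa\thetab,\mathbf{I}_p)$. In general, every $f\in\mathcal{O}$ yields mixtures of FvML distributions over the concentration, but not all such mixtures qualify. For example, $z\mapsto e^z+e^{2z}$ is not in $\mathcal{O}$, since a two-point law is not infinitely divisible.

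The kernel behind (i) is explicit. With $\Phi$ as in \eqref{Bern}, comparing Taylor coefficients gives
\begin{equation}\label{IDE}
f_\Phi''(z)=qf_\Phi(z)+\delta zf_\Phi'(z)+\int_{(0,1)}\{f_\Phi(z)-f_\Phi(xz)\}\,\Pi(dx).
\end{equation}
Given $\Xb\sim{\rm Rot}_p(\thetab,\kappa,f_\Phi)$, start a particle at $\lambda\Xb$. Let it diffuse in $\R^p$ with generator $\Delta-\delta\,\mathbf{z}'\nabla$, jump from $\mathbf{z}$ to $x\mathbf{z}$ at rate $\Pi(dx)$, and die at rate $q$. Conditionally on its reaching the sphere of radius $\kappa$ alive, the direction in which it first does so has distribution ${\rm Rot}_p(\thetab,\lambda,f_\Phi)$. For $\Phi\equiv1$, this is a form of the Brownian argument recalled in the introduction. The theorem says that inward drifts, inward jumps and a uniform component account for all other examples.

\section{Consistency rates and local asymptotic normality}\label{sec:rates}

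We first recall the conditions of \cite{PV}. Put $\beta=\beta(\kappa):=\kappa\varphi_f(\kappa)$. Their class $\mathcal{F}$ consists of the angular functions that are differentiable near infinity, for which $\beta$ is eventually non-decreasing and diverges, and for which
\begin{equation}\label{F1}
\int_{-1}^1(1-s)^\xi(1+s)^\zeta\,\Big|\frac{f(\kappa s)}{f(\kappa)}-e^{-\beta(1-s)}\Big|\,ds=o(\beta^{-\xi-1})
\end{equation}
as $\kappa\to\infty$, for all $\xi,\zeta>-1$. Next, let $\kappa_n\to\infty$, let $(t_n)$ be positive and bounded, and put $\beta_n:=\beta(\kappa_n)$, $\nu_n:=(n\beta_n)^{-1/2}$,
\begin{align*}
h_n^\pm&:=-\tfrac12t_n^2\kappa_n\nu_n^2s\pm t_n\kappa_n\nu_n\big\{(1-\tfrac14\nu_n^2t_n^2)(1-s^2)w\big\}^{1/2},\\
R_n^\pm(s,w)&:=\big|\log f(\kappa_ns+h_n^\pm)-\log f(\kappa_ns)-h_n^\pm\varphi_f(\kappa_ns)\big|.
\end{align*}
Their class $\mathcal{F}_{\rm LAN}(p,\kappa_n,t_n)$ consists of the $f\in\mathcal{F}$ for which
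\begin{align}
\int_{-1}^1\{\varphi_f(\kappa s)-\varphi_f(\kappa)\}^2\,\frac{f(\kappa s)}{f(\kappa)}\,(1-s^2)^{(p-3)/2}\,ds&=o\big(\varphi_f^2(\kappa)\beta^{-(p+1)/2}\big),\label{F2}\\
\int_{-1}^1\int_0^1R_n^\pm(s,w)\,\frac{f(\kappa_ns)}{f(\kappa_n)}\,(1-s^2)^{(p-3)/2}\,dG_p(w)\,ds&=o\big(n^{-1}\beta_n^{-(p-1)/2}\big),\label{F3}
\end{align}
where $G_p$ is the ${\rm Beta}(\frac12,\frac{p-2}2)$ law (the point mass at one if $p=2$). All these conditions follow from the ordering.

\begin{Theor}\label{Trate}
Let $f=A+Bf_\Phi\in\mathcal{O}$, with $\Phi$ as in \eqref{Bern}.
\begin{itemize}
\item[(i)] As $\kappa\to\infty$, we have $\varphi_f^2(\kappa)\sim\Phi(\kappa\varphi_f(\kappa))$. Consequently,
$$
\varphi_f(\kappa)\to\sqrt{\Phi(\infty)}\in(0,\infty]\qquad\text{and}\qquad\varphi_f(\kappa)/\kappa\to\delta\in[0,\infty).
$$
\item[(ii)] $f\in\mathcal{F}_{\rm LAN}(p,\kappa_n,t_n)$ for every $p\geq2$, every sequence $\kappa_n\to\infty$ and every bounded positive sequence $(t_n)$.
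\end{itemize}
\end{Theor}

By (ii), Theorems~3.1, 4.1 and~5.1 of \cite{PV} apply to every $f\in\mathcal{O}$, however slowly $\kappa_n$ diverges. Thus the model is LAN with contiguity rate $\nu_n$, the spherical mean $\hat\thetab_n$ satisfies
$$
\sqrt{n\beta_n}\,(\hat\thetab_n-\thetab)\stackrel{\mathcal D}{\to}\mathcal{N}(\mathbf{0},\mathbf{I}_p-\thetab\thetab'),
$$
and this estimator and the Watson and Wald tests are optimal in the Le Cam sense. By (i), there are constants $0<c<C<\infty$ such that, for large $n$,
$$
c\sqrt{n\kappa_n}\leq\sqrt{n\beta_n}\leq C\sqrt{n\kappa_n^2}.
$$
The lower rate is attained exactly when $\Phi$ is bounded, as in the FvML case. The upper rate is attained exactly when $\delta>0$, as in the angular Gaussian case.

\section{Illustration}\label{sec:ex}

We now consider the functions $f_b(z)=\exp(z^b)$, for which $\beta=b\kappa^b$. We compare them with the rescaled Mittag-Leffler functions
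$$
g_b(z):=\frac1b\sum_{j=0}^\infty\frac{z^j}{\Gamma(1+j/b)}.
$$

\begin{Prop}\label{Pb}
Fix $b>0$.
\begin{itemize}
\item[(i)] $f_b\in\mathcal{O}$ if and only if $b=1$. If $b$ is not an odd integer, then no angular function that coincides with $f_b$ near infinity is ordered beyond any $\kappa_0$ in any dimension.
\item[(ii)] $\mathcal{O}$ contains a function with $\log f(z)\sim z^b$ as $z\to\infty$ if and only if $1\leq b\leq2$. For such $b$, it contains $g_b$, which satisfies $\kappa\varphi_{g_b}(\kappa)\sim b\kappa^b$ as $\kappa\to\infty$ and $g_b(z)-f_b(z)\to0$ as $|z|\to\infty$.
\end{itemize}
\end{Prop}

For $1<b\leq2$, the function $f_b$ can thus be made ordered by adding a bounded function that vanishes at $\pm\infty$. For $b<1$ or $b>2$, no function with the same growth is in $\mathcal{O}$. One might expect the failure in (i) to disappear in large samples. The next result shows that it persists.

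\begin{Prop}\label{Pn}
Fix $p\geq2$ and let $f=f_b$, where $b>0$ is not an odd integer. If $\mathcal{E}^{(n)}_{p,\kappa,f}\succeq\mathcal{E}^{(m)}_{p,\lambda,f}$, then $n\kappa^{2b}/F_0(\kappa)\geq m\lambda^{2b}/F_0(\lambda)$.
\end{Prop}

Here $\kappa F_0'(\kappa)/F_0(\kappa)=b\kappa^b\,\E[(\Xb'\thetab)^b]\sim b\kappa^b$, so that $\kappa^{2b}/F_0(\kappa)$ is eventually strictly decreasing. When $\kappa>\lambda$ and $\lambda$ is large enough, $\mathcal{E}^{(n)}_{p,\kappa,f_b}\succeq\mathcal{E}^{(n)}_{p,\lambda,f_b}$ therefore fails for every $n$. Moreover, simulating exactly one observation with a fixed concentration $\lambda$ requires at least $\exp\{(1+o(1))\kappa^b\}$ observations with concentration $\kappa\to\infty$. This does not conflict with LAN, which is an approximate statement.

\section{Wrap up}\label{sec:wrap}

Among the angular functions providing high concentration, those for which information increases with $\kappa$ in all dimensions are the functions $A+Bf_\Phi$. For them, the asymptotic theory of \cite{PV} holds with no further assumption. The consistency rate is determined by $\Phi$ and lies between those of the FvML and angular Gaussian models.

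In a single dimension, we obtained necessary conditions (Theorem~\ref{Tfixed}) and sufficient ones (Theorem~\ref{Tmain}), but no characterization. In particular, the lower bound on the rate holds dimension by dimension, whereas our proof of the upper bound uses arbitrarily large $p$. We do not know whether a faster rate is compatible with the ordering on one given sphere.

\appendix
\section{Proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{Tfixed}}

Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ associated with $\Sp$, normalized by $P_\ell(1)=1$. Let $V$ be the first coordinate of a uniform vector on $\mathcal{S}^{p-2}$ (a random sign if $p=2$), independent of all other variables, so that $\E[V^2]=1/(p-1)$. We use the following standard facts; see, e.g., \citet[Chapter~2]{AH}.

The $P_\ell$ form a complete orthogonal system for the law of $U$, with $\E[P_\ell^2(U)]=1/D_\ell$ and $1\leq D_\ell=O(\ell^{p-2})$. The polynomial $P_\ell$ has the parity of $\ell$. On $[-1,1]$, we have $|P_\ell|\leq1$ and $|P_\ell'|\leq P'_\ell(1)\leq\ell^2$. Moreover,
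\begin{equation}\label{prod}
P_\ell(s)=\E\big[(s+i\sqrt{1-s^2}\,V)^\ell\big],\qquad
P_\ell(s)P_\ell(t)=\E\big[P_\ell\big(st+\sqrt{(1-s^2)(1-t^2)}\,V\big)\big].
\end{equation}
The first identity gives
\begin{equation}\label{Pbounds}
|P_\ell(s)|\leq(1+2|s|)^\ell\ \text{ on }\mathbb{C},\qquad|P_\ell(s)-s^\ell|\leq\frac{2^\ell}{p-1}\ \text{ on }[-1,1].
\end{equation}
Put $F_\ell(\kappa):=\E[f(\kappa U)P_\ell(U)]$ and $m_\ell:=F_\ell/F_0$. If $f$ is entire, with $c_j=f^{(j)}(0)$, then Rodrigues' formula yields
\begin{equation}\label{series}
F_\ell(\kappa)=\sum_{k=0}^\infty\frac{c_{\ell+2k}\,(\kappa/2)^{\ell+2k}}{k!\,(p/2)_{\ell+k}},
\qquad\text{where }(a)_j:=\frac{\Gamma(a+j)}{\Gamma(a)}.
\end{equation}

We need two lemmas. The first is a spherical form of the necessary condition of \cite{Bo}.

\begin{Lem}\label{LBoll}
If $\mathcal{E}^{(1)}_{p,\kappa,f}\succeq\mathcal{E}^{(1)}_{p,\lambda,f}$, then there is a random variable $\rho$ with values in $[-1,1]$ such that $m_\ell(\lambda)=m_\ell(\kappa)\,\E[P_\ell(\rho)]$ for all $\ell$.
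\end{Lem}

\begin{proof}
Draw $\thetab$ from $\sigma$, then $\Xb$ from ${\rm Rot}_p(\thetab,\kappa,f)$, and apply the kernel to $\Xb$ to obtain $\Yb$. Given $\thetab$, we have $\Yb\sim{\rm Rot}_p(\thetab,\lambda,f)$, so that $\E[P_\ell(\Yb'\thetab)]=m_\ell(\lambda)$. Given $(\Xb,\Yb)$, we have $\thetab\sim{\rm Rot}_p(\Xb,\kappa,f)$, so that the Funk--Hecke formula gives $\E[P_\ell(\Yb'\thetab)\,|\,\Xb,\Yb]=m_\ell(\kappa)P_\ell(\Xb'\Yb)$. Take $\rho=\Xb'\Yb$.
\end{proof}

\begin{Lem}\label{Lrec}
Let $f$ be any locally bounded Borel function and put $H_\ell:=F_\ell-F_{\ell+2}$. For $\kappa>\lambda>0$,
$$
\frac{H_\ell(\kappa)}{\kappa^\ell}-\frac{H_\ell(\lambda)}{\lambda^\ell}=(2\ell+p)\int_\lambda^\kappa\frac{F_{\ell+2}(t)}{t^{\ell+1}}\,dt.
$$
\end{Lem}

\begin{proof}
If $f$ is a polynomial, then \eqref{series} gives
$$
H_\ell(\kappa)=\Big(\ell+\frac p2\Big)\sum_{k\geq0}\frac{c_{\ell+2k}(\kappa/2)^{\ell+2k}}{k!\,(p/2)_{\ell+k+1}}.
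$$
Hence $\kappa H_\ell'-\ell H_\ell=(2\ell+p)F_{\ell+2}$, which integrates to the claim. Each side of the claim is the integral of $f$ against a finite signed measure on $[-\kappa,\kappa]$. These two measures have the same moments, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tfixed}]
(i) The function $f$ has countably many discontinuities and $U$ has no atoms, so $F_\ell$ and $m_\ell$ are continuous on $(0,\infty)$. High concentration gives $m_\ell(\kappa)\to1$. By Lemma~\ref{LBoll}, $|m_\ell|$ is non-decreasing on $(\kappa_0,\infty)$. A negative value of $m_\ell$ on this interval would be followed by a zero, which is impossible. Thus $F_\ell\geq0$ on $(\kappa_0,\infty)$ for all $\ell$.

Let $\kappa>\lambda>\kappa_0$ and $r:=\lambda/\kappa$. Lemma~\ref{Lrec} gives $H_\ell(\lambda)\leq r^\ell H_\ell(\kappa)$. By Bessel's inequality, $F_\ell(\lambda)\to0$ as $\ell\to\infty$. Therefore,
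\begin{equation}\label{decay}
0\leq F_\ell(\lambda)=\sum_{k\geq0}H_{\ell+2k}(\lambda)\leq\sum_{k\geq0}r^{\ell+2k}\{F_{\ell+2k}(\kappa)-F_{\ell+2k+2}(\kappa)\}\leq r^\ell F_\ell(\kappa).
\end{equation}
The last step holds because each $F_{\ell+2k}(\kappa)$ with $k\geq1$ has a negative total coefficient. Hence $|F_\ell(\lambda)|\leq(\lambda/\kappa)^\ell f(\kappa)$ for arbitrarily large $\kappa$. By \eqref{Pbounds}, the right-hand side of
\begin{equation}\label{expan}
f(\lambda s)=\sum_{\ell\geq0}D_\ell F_\ell(\lambda)P_\ell(s)
\end{equation}
converges locally uniformly on $\mathbb{C}$. By completeness, \eqref{expan} holds for almost every $s\in(-1,1)$, hence for every such $s$, since $f$ is monotone. As $\lambda$ is arbitrarily large, $f$ is entire and \eqref{expan} holds for all $s$.

We record three consequences. First, $f(0)>0$, since $f$ would otherwise vanish on $(-\infty,0]$. Second,
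\begin{equation}\label{Fpos}
F_\ell(\kappa)>0\quad\text{for all }\ell\text{ and all }\kappa>\kappa_0.
\end{equation}
Indeed, a zero at $\kappa$ would make the entire function $F_\ell$ vanish on $(\kappa_0,\kappa)$, hence everywhere, whereas $m_\ell\to1$. Third, differentiating \eqref{expan} and using $|P_\ell'|\leq P_\ell'(1)$ gives
\begin{equation}\label{slope}
f'(z)\leq f'(\kappa)\quad\text{for }|z|\leq\kappa,\ \kappa>\kappa_0.
\end{equation}

(ii) The function $F_0$ is continuous and diverges. For every large $\kappa$, we may thus choose $\lambda\in(\kappa_0,\kappa)$ with $F_0(\kappa)=2F_0(\lambda)$. Let $\rho$ be given by Lemma~\ref{LBoll}. Then \eqref{expan} and the second identity in \eqref{prod} yield
$$
2f(\lambda s)=\E\big[f\big(\kappa s\rho+\kappa\sqrt{(1-s^2)(1-\rho^2)}\,V\big)\big],\qquad s\in[-1,1].
$$
Taking $s=1$ gives $2f(\lambda)\leq f(\kappa)$. Now take $s=0$. Since $f\geq0$ grows faster than any polynomial, $\frac12\{f(z)+f(-z)\}\geq z^2-C$ on $\R$. By the symmetry of $V$,
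$$
\kappa^2\,\E[1-\rho^2]\leq(p-1)(2f(0)+C)=:C_1.
$$
Let $\ell$ be the largest even integer not exceeding $\kappa/\sqrt{2C_1}$. Then $1-P_\ell(\rho)\leq\ell^2(1-|\rho|)\leq\ell^2(1-\rho^2)$. Together with \eqref{decay} and \eqref{Fpos}, this gives
$$
\frac12\leq\E[P_\ell(\rho)]=\frac{2F_\ell(\lambda)}{F_\ell(\kappa)}\leq2\Big(\frac\lambda\kappa\Big)^\ell.
$$
Hence $\kappa-\lambda\leq\kappa\log(\kappa/\lambda)\leq\kappa(\log4)/\ell\leq C_2$ for all large $\kappa$, where $C_2$ does not depend on $\kappa$. Finally, \eqref{slope} gives $f(\kappa)/2\leq f(\kappa)-f(\lambda)\leq C_2f'(\kappa)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{PT} and Theorem~\ref{Tmain}}

\begin{proof}[Proof of Proposition~\ref{PT}]
The function $\log(\Phi/q)=\log\{1+(\Phi-q)/q\}$ is a composition of Bernstein functions, hence is itself one \citep[Chapter~3]{SSV}. It vanishes at zero and is $o(s)$ at infinity. It can therefore be written as $\int_0^\infty(1-e^{-sy})\mu(dy)$, where $\int\min(1,y)\mu(dy)<\infty$. For $s\geq0$, define
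$$
\log M(s):=\frac s2\log q+\int_0^\infty\Big\{e^{-sy}-1+\frac s2(1-e^{-2y})\Big\}\frac{\mu(dy)}{1-e^{-2y}}.
$$
The measure $\mu(dy)/(1-e^{-2y})$ integrates $\min(1,y^2)$, and $\frac12(1-e^{-2y})=y+O(y^2)$ is bounded. By the L\'evy--Khintchine formula, $M(s)=\E[T^s]$, where $\log T$ is infinitely divisible with no positive jumps. Direct subtraction gives $\log M(s+2)-\log M(s)=\log\Phi(s)$.

Since $\Phi(s)\leq C(1+s)$, the recursion gives $\E[T^{2k}]\leq C^kk!$. So $T^2$ has an exponential moment, its law is determined by the recursion, and $f_\Phi$ is entire. Clearly $f_\Phi$ is positive and strictly increasing. It is log-convex, so $f_\Phi(a\kappa)/f_\Phi(\kappa)\leq e^{-(1-a)\kappa\E[T]}$, which gives \eqref{rapid}.
\end{proof}

For later use, put $a(s):=M(s+1)/M(s)$. Since $1+e^{-y}\geq2e^{-y/2}$ and $s\Phi'(s)\leq\Phi(s)$, we have, for $s>\frac12$,
\begin{equation}\label{aslope}
0\leq(\log a)'(s)=\int_0^\infty\frac{ye^{-sy}}{1+e^{-y}}\,\mu(dy)\leq\frac{\Phi'(s-\frac12)}{2\Phi(s-\frac12)}\leq\frac1{2s-1}.
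\end{equation}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
It is clear that (i) implies (ii).

\medskip
\emph{(ii) implies (iii).} By Theorem~\ref{Tfixed} and its proof, $f$ is entire and $c_0>0$. Below, $p\to\infty$ along the dimensions given by (ii), with $r\in(0,1)$, $\kappa>\kappa_0/r$ and $\lambda=r\kappa$ held fixed. Let $\rho_p$ be the variable of Lemma~\ref{LBoll}. By \eqref{Fpos},
\begin{equation}\label{ratio}
\E[P_\ell(\rho_p)]=\frac{F_\ell(r\kappa)F_0(\kappa)}{F_\ell(\kappa)F_0(r\kappa)}.
\end{equation}

\emph{Step 1: all $c_\ell$ are positive.} The function $f$ is bounded on $(-\infty,0]$ and grows faster than any polynomial, so neither its even part nor its odd part is a polynomial. We may thus define $j(\ell)$ as the smallest $j\in\{\ell,\ell+2,\ldots\}$ with $c_j\neq0$. As $p\to\infty$, the series \eqref{series} is equivalent to its first non-zero term. Since $j(0)=0$, the ratio \eqref{ratio} converges to $r^{j(\ell)}$. By \eqref{Pbounds}, any weak limit point $\rho$ of $(\rho_p)$ satisfies $\E[\rho^\ell]=r^{j(\ell)}\leq r^\ell$ for all $\ell$.

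Letting $\ell\to\infty$ through even values gives $|\rho|\leq r$ almost surely. For an odd $\ell$ with $c_\ell\neq0$, we have $\E[\rho^\ell]=r^\ell$, which forces $\rho=r$ almost surely. Hence $j(\ell)=\ell$ for all $\ell$. For large $p$, the sign of $c_\ell$ is then that of $F_\ell(\kappa)$, which is positive.

\emph{Step 2: the term of order $1/p$.} Put $\Phi_\ell:=c_{\ell+2}/c_\ell>0$. By \eqref{series},
$$
F_\ell(\kappa)=\frac{c_\ell(\kappa/2)^\ell}{(p/2)_\ell}\Big\{1+\frac{\kappa^2\Phi_\ell}{2p}+O(p^{-2})\Big\},
$$
so that \eqref{ratio} becomes
\begin{equation}\label{second}
r^{-\ell}\,\E[P_\ell(\rho_p)]=1-\frac{\kappa^2(1-r^2)}{2p}(\Phi_\ell-\Phi_0)+O(p^{-2}).
\end{equation}
Let $R(x)=\sum_\ell R_\ell x^\ell$ be a polynomial that is strictly positive on $[-1,1]$. Choose $r$ so close to one that $R\geq0$ on $[-1/r,1/r]$. Put $Q(x):=(1-x)^2R(x)=\sum_\ell Q_\ell x^\ell$, and note that $\sum_\ell Q_\ell=0$. Then \eqref{second} and \eqref{Pbounds} give
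$$
0\leq\limsup_{p\to\infty}\,p\,\E[Q(\rho_p/r)]\leq-\frac{\kappa^2(1-r^2)}2\sum_\ell Q_\ell\Phi_\ell+\sum_\ell|Q_\ell|\Big(\frac2r\Big)^\ell.
$$
The last sum does not depend on $\kappa$, which may be taken arbitrarily large. Hence $\sum_\ell Q_\ell\Phi_\ell\leq0$, that is,
$$
\sum_\ell R_\ell\,(2\Phi_{\ell+1}-\Phi_\ell-\Phi_{\ell+2})\geq0.
$$
This holds for every such $R$. By the theorems of Weierstrass and Riesz, there is a finite positive measure $\omega$ on $[-1,1]$ such that
\begin{equation}\label{moment}
2\Phi_{\ell+1}-\Phi_\ell-\Phi_{\ell+2}=\int x^\ell\,\omega(dx),\qquad\ell\geq0.
\end{equation}

\emph{Step 3: integral representation of $\Phi_\ell$.} Summing \eqref{moment} twice gives
$$
\Phi_\ell=\Phi_0+\ell(\Phi_1-\Phi_0)-\int\psi_\ell\,d\omega,\qquad\text{where }\psi_\ell(x):=\sum_{i=0}^{\ell-1}\sum_{k=0}^{i-1}x^k\geq0.
$$
We have $\psi_\ell(x)=\ell/(1-x)-(1-x^\ell)/(1-x)^2$ for $x<1$, and $\psi_\ell(1)=\ell(\ell-1)/2$. Thus $\psi_\ell(x)/\ell\to1/(1-x)\in(0,\infty]$ on $[-1,1]$. Since $\Phi_\ell>0$, Fatou's lemma gives
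$$
\delta:=\Phi_1-\Phi_0-\int\frac{\omega(dx)}{1-x}\geq0.
$$
In particular, $\omega(\{1\})=0$. The measure $\Pi(dx):=\omega(dx)/(1-x)^2$ on $[-1,1)$ integrates $1-x$, and
\begin{equation}\label{Phil}
\Phi_\ell=\Phi_0+\delta\ell+\int_{[-1,1)}(1-x^\ell)\,\Pi(dx),\qquad\ell\geq0.
\end{equation}

\emph{Step 4: $\Pi$ does not charge $[-1,0)$.} Multiply \eqref{Phil} by $c_\ell z^\ell/\ell!$ and sum over $\ell$. Since $0\leq1-x^\ell\leq\ell(1-x)$, Fubini's theorem gives
$$
f''(z)=\Phi_0f(z)+\delta zf'(z)+\int_{[-1,1)}\{f(z)-f(xz)\}\,\Pi(dx).
$$
For $z<0$, the monotonicity of $f$ then yields
$$
f''(z)\leq\Phi_0f(0)-\int_{[-1,0)}\{f(xz)-f(0)\}\,\Pi(dx).
$$
If $\Pi([-1,0))>0$, then $f''(z)\to-\infty$ as $z\to-\infty$, by monotone convergence. This is incompatible with $f\geq0$. Thus $\Pi([-1,0))=0$, and (iii) holds with
$$
\Phi(s):=\Phi_0+\Pi(\{0\})+\delta s+\int_{(0,1)}(1-x^s)\,\Pi(dx).
$$

\medskip
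\emph{(iii) implies (iv).} We have $\Phi(0)\geq c_2/c_0>0$. Put $B:=c_2/\Phi(0)$, $A:=c_0-B\geq0$ and $g:=f-A-Bf_\Phi$. Then $g(0)=g''(0)=0$ and $g^{(j+2)}(0)=\Phi(j)g^{(j)}(0)$ for $j\geq1$. So $g$ is odd, and its odd Taylor coefficients are positive multiples of $g'(0)$. Being odd and bounded on $(-\infty,0]$, the function $g$ is bounded on $\R$. This forces $g'(0)=0$, hence $g=0$.

\medskip
\emph{(iv) implies (i).} It suffices to treat $n=1$. Let $\mathbf{W}$ be a standard Brownian motion in $\R^p$ and let $S$ be an independent subordinator with Laplace exponent $\Phi-q$. For $\xb\in\Sp$, put
$$
\Zb_t:=e^{-S_t}\Big(\lambda\xb+\sqrt2\int_0^te^{S_{u-}}\,d\mathbf{W}_u\Big),\qquad\tau:=\inf\{t:\|\Zb_t\|\geq\kappa\}.
$$
This process has continuous martingale part $\sqrt2\,\mathbf{W}$ and drift $-\delta\Zb_t$, and it jumps from $\mathbf{z}$ to $x\mathbf{z}$ at rate $\Pi(dx)$. Jumps do not increase the norm, so $\|\Zb_\tau\|=\kappa$ on $\{\tau<\infty\}$.

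For any $\thetab\in\Sp$, It\^o's formula and \eqref{IDE} show that $e^{-qt}f_\Phi(\thetab'\Zb_t)$ is a local martingale. It is bounded up to time $\tau$. Since $q>0$, optional stopping gives
$$
f_\Phi(\lambda\xb'\thetab)=\int f_\Phi(\kappa\yb'\thetab)\,k(\xb,d\yb),\qquad\text{where }k(\xb,\cdot):=\E\big[e^{-q\tau};\,\tau<\infty,\ \Zb_\tau/\kappa\in\cdot\,\big].
$$
The kernel $k$ does not depend on $\thetab$ and is equivariant under the orthogonal group. Its total mass $\gamma\leq1$ therefore does not depend on $\xb$. Put
$$
K(\xb,d\yb):=\{F_0(\kappa)\,k(\xb,d\yb)+A(1-\gamma)\,\sigma(d\yb)\}/F_0(\lambda),
$$
where $F_0$ refers to $f=A+Bf_\Phi$. Then
\begin{equation}\label{harm}
\frac{f(\lambda\xb'\thetab)}{F_0(\lambda)}=\int\frac{f(\kappa\yb'\thetab)}{F_0(\kappa)}\,K(\xb,d\yb).
\end{equation}
Integrating over $\thetab$ with respect to $\sigma$ shows that $K$ is a Markov kernel.

The measure $\sigma(d\xb)K(\xb,d\yb)$ is invariant under the orthogonal group acting on both arguments. The pairs $(\xb,\yb)$ and $(\yb,\xb)$ lie in the same orbit, so this measure is symmetric. For bounded measurable $h$, symmetry and \eqref{harm} give
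$$
\iint h(\yb)\,\frac{f(\kappa\xb'\thetab)}{F_0(\kappa)}\,\sigma(d\xb)K(\xb,d\yb)=\int h(\xb)\,\frac{f(\lambda\xb'\thetab)}{F_0(\lambda)}\,\sigma(d\xb).
$$
Thus $K$ maps ${\rm Rot}_p(\thetab,\kappa,f)$ to ${\rm Rot}_p(\thetab,\lambda,f)$ for every $\thetab$.
\end{proof}

\subsection{Proof of Theorem~\ref{Trate}}

The function $f$ is the moment generating function of a finite measure on $[0,\infty)$ that charges $(0,\infty)$. Hence $\varphi_f$ and $f''/f$, which are the first two moments of the exponentially tilted measure, are positive and non-decreasing on $\R$. In particular, $\beta$ is increasing and $\beta\geq c\kappa$. The main estimates are in the following lemma.

\begin{Lem}\label{Lvar}
Let $f=A+Bf_\Phi\in\mathcal{O}$. Then (i) $\beta^2\sim\kappa^2\Phi(\beta)$ as $\kappa\to\infty$; (ii) $\varphi_f'(z)\leq C\varphi_f(z)/z$ for $z\geq1$; and (iii) $0\leq\varphi_f'\leq C$ on $\R$.
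\end{Lem}

\begin{proof}
Let $N$ take the value $j$ with probability $\pi_j:=c_j\kappa^j/(j!f(\kappa))$. Then $\E[N]=\beta$ and ${\rm Var}[N]=\beta+\kappa^2\varphi_f'(\kappa)$. For $j\geq1$, we have $\pi_{j+1}/\pi_j=\kappa\eta(j)$, where $\eta(s):=a(s)/(s+1)$. By \eqref{aslope},
$$
(\log\eta)'(s)\leq\frac1{2s-1}-\frac1{s+1}\leq-\frac1{3s}\qquad\text{for }s\geq7.
$$
Let $\kappa$ be so large that $\pi_{j+1}/\pi_j\geq2$ for $0\leq j\leq7$. There is then a unique $s_\kappa>7$ with $\kappa\eta(s_\kappa)=1$, and $s_\kappa\to\infty$. Moreover,
$$
\frac{\pi_{j+1}}{\pi_j}\leq\Big(\frac{s_\kappa}j\Big)^{1/3}\ \text{ for }j\geq s_\kappa,\qquad
\frac{\pi_j}{\pi_{j+1}}\leq\Big(\frac j{s_\kappa}\Big)^{1/3}\ \text{ for }7\leq j\leq s_\kappa.
$$
Put $h:=\sqrt{s_\kappa}$. For large $\kappa$ and $|j-s_\kappa|\geq h$, moving $j$ one step away from $s_\kappa$ thus multiplies $\pi_j$ by at most $1-c/h$. Hence ${\rm P}[|N-s_\kappa|\geq h+i]\leq(1-c/h)^i$ for every integer $i\geq0$, and $\E[(N-s_\kappa)^2]\leq Cs_\kappa$. It follows that $\beta\sim s_\kappa$ and $\kappa^2\varphi_f'(\kappa)\leq C\beta$. This is (ii) for large $z$, hence for all $z\geq1$ by continuity.

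Next, $a(s)a(s+1)=\Phi(s)$, and $a(s+1)\sim a(s)$ by \eqref{aslope}. Therefore,
$$
\beta^2\sim(s_\kappa+1)^2=\kappa^2a^2(s_\kappa)\sim\kappa^2\Phi(s_\kappa)\sim\kappa^2\Phi(\beta),
$$
where the last step uses that $\Phi(s)$ is non-decreasing and $\Phi(s)/s$ is non-increasing. This is (i).

By (i), $\varphi_f(\kappa)/\kappa\sim\Phi(\beta)/\beta$ is bounded at infinity, so (ii) gives (iii) on $[1,\infty)$. For $z\leq1$, we have $0\leq\varphi_f'(z)\leq f''(z)/f(z)\leq f''(1)/f(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Trate}]
Part (i) follows from Lemma~\ref{Lvar}(i), since $\beta\to\infty$ and $\Phi(s)/s\to\delta$.

We turn to (ii). By Lemma~\ref{Lvar}(ii), $\varphi_f(\kappa s)\geq s^C\varphi_f(\kappa)$ for $\kappa\geq2$ and $s\in[\frac12,1]$. Since $\varphi_f$ is positive and non-decreasing, we obtain, for all $s\in[-1,1]$,
\begin{equation}\label{two}
0\leq\varphi_f(\kappa)-\varphi_f(\kappa s)\leq C(1-s)\varphi_f(\kappa),\qquad\frac{f(\kappa s)}{f(\kappa)}\leq e^{-c\beta(1-s)}.
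\end{equation}
We will repeatedly use that, for $\xi,\zeta>-1$,
$$
\int_{-1}^1(1-s)^\xi(1+s)^\zeta e^{-c\beta(1-s)}\,ds=O(\beta^{-\xi-1}).
$$

Integrating the first bound in \eqref{two} gives $0\leq\log\{f(\kappa s)/f(\kappa)\}+\beta(1-s)\leq C\beta(1-s)^2$. Hence
$$
0\leq\frac{f(\kappa s)}{f(\kappa)}-e^{-\beta(1-s)}\leq C\beta(1-s)^2e^{-c\beta(1-s)},
$$
and the integral in \eqref{F1} is $O(\beta^{-\xi-2})$. Thus $f\in\mathcal{F}$. By \eqref{two} again, the integral in \eqref{F2} is $O(\varphi_f^2(\kappa)\beta^{-(p+3)/2})$.

For \eqref{F3}, note that, uniformly in $(s,w)$,
$$
(h_n^\pm)^2\leq\frac{C\kappa_n^2}{n\beta_n}\,(\beta_n^{-1}+1-s)=o(\kappa_n^2).
$$
If $s\geq\frac12$ and $n$ is large, then $\kappa_ns$ and $\kappa_ns+h_n^\pm$ lie in $[\kappa_n/4,2\kappa_n]$. On this interval, Lemma~\ref{Lvar}(ii) gives $\varphi_f'\leq C\varphi_f(2\kappa_n)/\kappa_n\leq C\beta_n/\kappa_n^2$. Taylor's formula then yields $R_n^\pm(s,w)\leq Cn^{-1}(\beta_n^{-1}+1-s)$. If $s<\frac12$, then Lemma~\ref{Lvar}(iii) gives $R_n^\pm(s,w)\leq C\kappa_n^2/(n\beta_n)\leq C\beta_n/n$. By \eqref{two}, the integral in \eqref{F3} is therefore
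$$
O\big(n^{-1}\beta_n^{-(p+1)/2}\big)+O\big(n^{-1}\beta_ne^{-c\beta_n}\big)=o\big(n^{-1}\beta_n^{-(p-1)/2}\big),
$$
as required.
\end{proof}

\subsection{Proofs of Propositions~\ref{Pb} and~\ref{Pn}}

\begin{proof}[Proof of Proposition~\ref{Pb}]
(i) Suppose that an entire angular function $f$ equals $f_b$ near infinity. By analytic continuation, $\log f(z)=z^b$ on $(0,\infty)$. Since $\log f$ is analytic at zero, $b$ is an integer, and monotonicity of $f$ requires that it be odd. Theorem~\ref{Tfixed} thus gives the second claim. For odd $b\geq3$, we have $f_b'(0)=0$, which violates Theorem~\ref{Tmain}(iii). Finally, $f_1=f_\Phi$ with $\Phi\equiv1$.

(ii) For $f\in\mathcal{O}$, Theorem~\ref{Trate}(i) gives $cz\leq\log f(z)\leq Cz^2$ for large $z$. Hence $1\leq b\leq2$ is necessary.

Conversely, let $\alpha:=1/b\in[\frac12,1]$. By \cite{Po}, $z\mapsto g_b(-z)$ is completely monotone on $[0,\infty)$, so $g_b$ is an angular function. The classical expansion of the Mittag-Leffler function \citep[Chapter~3]{GKMR} gives $g_b(z)-f_b(z)=O(1/|z|)$ as $z\to\pm\infty$. In particular, $g_b$ provides high concentration. Its derivatives at zero satisfy $c_{j+2}/c_j=\Phi(j)$ for all $j\geq0$, where
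$$
\Phi(s):=\frac{v\,\Gamma(v+1-\alpha)}{\alpha^2\,\Gamma(v+\alpha)},\qquad v:=\alpha(s+1).
$$
For $\alpha=\frac12$, this is $2(s+1)$. For $\alpha>\frac12$, put $k(y):=e^{-(1-\alpha)y}(1-e^{-y})^{2\alpha-2}$, which is non-increasing. The beta integral and an integration by parts give
$$
\alpha^2\,\Gamma(2\alpha-1)\,\Phi(s)=v\int_0^\infty e^{-vy}k(y)\,dy=k(\infty)+\int_0^\infty(1-e^{-vy})\,|k'(y)|\,dy.
$$
In both cases $\Phi$ is a Bernstein function, so $g_b\in\mathcal{O}$ by Theorem~\ref{Tmain}(iii). Since $\Phi(s)\sim\alpha^{-2\alpha}s^{2-2\alpha}$, Lemma~\ref{Lvar}(i) gives $\beta\sim b\kappa^b$.
\end{proof}

The last proof uses the rescaling argument that is familiar for densities with cusps \citep{IH}, applied here to differences of high order.

\begin{proof}[Proof of Proposition~\ref{Pn}]
Put $\thetab_t:=(\cos t,\sin t,0,\ldots,0)'$ and $L_t(\xb):=f_b(\kappa\xb'\thetab_t)/f_b(\kappa\xb'\thetab_0)$. Let $\Delta_h$ be the forward difference with step $h>0$, and let $\|\cdot\|_2$ be the $L^2$ norm under location $\thetab_0$. Fix an integer $k>\max(n,m)(b+\frac12)$ and put
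$$
J_{n,\kappa}(h):=\Big\|\Delta_h^k\prod_{i=1}^nL_t(\Xb_i)\Big|_{t=0}\Big\|_2^2.
$$
Under a Markov kernel, the likelihood ratios of the output are conditional expectations of those of the input. Hence $J_{m,\lambda}(h)\leq J_{n,\kappa}(h)$. It is therefore enough to show that, as $h\to0$,
\begin{equation}\label{Jgoal}
J_{n,\kappa}(h)\sim C_k\,n\,\kappa^{2b}h^{2b+1}/F_0(\kappa),
\end{equation}
where $C_k>0$ depends only on $k$, $b$ and $p$.

Under $\sigma$, we can write $\xb'\thetab_t=R\sin(u+t)$, where $u$ is uniform on the circle and independent of $R\in[0,1]$. The function $g(u):=f_b(\kappa R\sin u)$ is smooth except at multiples of $\pi$. Uniformly in $R$, it is bounded away from zero and satisfies $|g(u)-1|\leq C|\sin u|^b$ and $|g^{(j)}(u)|\leq C|\sin u|^{b-j}$ for $1\leq j\leq k$. For such $j$, for small $h$ and for $|hy|\leq\pi/2$, this gives
$$
h^{-b}|(\Delta_h^jg)(hy)|\leq C(1+|y|)^{b-j}.
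$$
For fixed $y$, we also have $h^{-b}(\Delta_h^jg)(hy)\to(\kappa R)^b\Delta_1^jy^b$. Up to a sign, the same holds around $u=\pi$. If $j>b+\frac12$, dominated convergence yields
$$
\big\|\Delta_h^jL_t|_{t=0}\big\|_2^2\sim C_j\,\frac{\kappa^{2b}h^{2b+1}}{F_0(\kappa)},\qquad C_j:=\frac{\E[R^{2b}]}\pi\int_\R(\Delta_1^jy^b)^2\,dy.
$$
As $b$ is not an odd integer, the continuous function $y\mapsto\Delta_1^jy^b$ is not infinitely differentiable at zero, so $C_j>0$. Since $g$ is bounded away from zero and $u$ is uniform, we also have $\|\Delta_h^jL_t\|_2=O(h^{b+1/2})$ uniformly in $t$.

Now expand $\prod_iL_t(\Xb_i)=\sum_I\prod_{i\in I}\{L_t(\Xb_i)-1\}$ over the subsets $I$ of $\{1,\ldots,n\}$, and apply $\Delta_h^k$ at $t=0$. The empty set contributes nothing. The $n$ singletons give independent centred terms, whose sum has squared norm equivalent to the right-hand side of \eqref{Jgoal}. For $|I|\geq2$, Leibniz's rule for differences gives a finite sum of products of factors $\Delta_h^{k_i}\{L_t(\Xb_i)-1\}$, evaluated at points $t\in[0,kh]$, with $\sum_ik_i=k$. In each product, some $k_i$ exceeds $b+\frac12$, and the other factors tend to zero uniformly. These products thus have norm $o(h^{b+1/2})$, which proves \eqref{Jgoal}.
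\end{proof}

\end{document}
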